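# The exact radius within which the solution of an equation in Banach space can be found at dimension-free cost

Claude

*Autonomous unpublished manuscript*

Suppose that the derivative of an operator satisfies the centre Lipschitz condition, with an arbitrary $L$ average, in a ball of radius $R$ about a simple zero. We determine the exact radius $r^*\le R$ of starting points from which this zero can be approximated with a number of evaluations that is bounded over all Banach spaces. Below $r^*$, a continuation method using one derivative succeeds. Above it, every deterministic or randomized method based on local information needs exponentially many evaluations in $\ell_1^n$. For constant $L$ and $R\ge 2/L$ we obtain $r^*=0.7462\ldots/L$. The same lower bound holds beyond Wang's radius for Newton's method, when the radius Lipschitz condition with nondecreasing $L$ is imposed just on the ball of starting points. In both cases the problem remains intractable for operators given by explicit programs, unless $\mathrm{NP}=\mathrm{RP}$.

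## 1. Introduction

Let $f$ be an operator between Banach spaces $X$ and $Y$, and let $x^*$ be a solution of

$$f(x)=0 \tag{1.1}$$

at which $f'(x^*)$ is invertible. Write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls. We ask how close to $x^*$ a starting point $x_0$ must be for $x^*$ to be computable efficiently.

For Newton's method the answer is classical. If $f'(x^*)^{-1}f'$ has Lipschitz constant $L$, the convergence radius is $2/(3L)$ (Traub & Woźniakowski, 1979; Wang, 1980). For analytic operators Smale (1986) obtained the radius $(5-\sqrt{17})/(4\gamma)$. Wang (2000) unified these results by Lipschitz conditions with an $L$ average, and Wang & Li (2003) and Ferreira (2011) weakened the hypotheses. In these works a radius is called optimal if one prescribed iteration can fail beyond it.

Wang (2000) also found the uniqueness ball, which is much larger: for constant $L$ its radius is $2/L$. His proof needs only a centre Lipschitz condition, and shows that

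$$x_{k+1}=x_k-f'(x^*)^{-1}f(x_k) \tag{1.2}$$

converges throughout that ball. But (1.2) cannot be carried out, since $f'(x^*)$ is unknown. This leaves open how much of the gap between the two balls can be recovered by an implementable method.

Optimality among all methods has been studied for other questions, such as the order of convergence (Brent *et al.*, 1973) and global convergence (Wasilkowski, 1980). Exponential lower bounds are known for general Lipschitz equations and Brouwer fixed points (Sikorski, 1984; Hirsch *et al.*, 1989). Recent lower bounds for smooth systems concern the dependence on the accuracy (Jang & Ryu, 2026; Yudin & Gasnikov, 2026). The work closest in aim to ours is Traub & Woźniakowski (1980), on the radii of interpolatory iterations. To our knowledge, none of these works locates the radius at which the problem itself becomes hard.

We locate it under the hypothesis of Wang's uniqueness theorem, for every $L$ average and every radius $R$ of the ball in which that hypothesis holds (Theorems 3.1 and 5.1). For constant $L$ and $R\ge2/L$, let $c_*=0.7462\ldots$ be the positive root of $17c^3+66c^2-48c-8$. The worst-case cost of reaching a fixed small accuracy in $n$-dimensional spaces, from $x_0\in B(x^*,r)$, is then as follows.

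| Starting radius | Number of evaluations |
|---|---|
| $rL<c_*$ | bounded independently of $n$ |
| $c_*<rL<1$ | exponential in $n$ |
| $rL>1$ | $f$ and $x_0$ need not determine $x^*$ |

We also consider the setting of Wang's convergence theorem, where the radius Lipschitz condition is assumed just on the ball of starting points. There no method of subexponential cost improves on Newton's radius (Theorem 5.2). Section 7 transfers both lower bounds to explicitly given operators.

These are worst-case statements over Banach spaces, with lower bounds realized in real $\ell_1^n$. Particular spaces may allow larger radii.

## 2. Lipschitz conditions and the critical radius

Let $0<R\le\infty$, and let $L$ be a positive function that is integrable on $[0,t]$ for each $t<R$. Put

$$\omega(t)=\int_0^tL(u)\,du,\qquad h(t)=\int_0^t\omega(u)\,du=\int_0^tL(u)(t-u)\,du .$$

Then $h$ is strictly convex, and $\omega(t)$ and $h(t)/t$ are strictly increasing.

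We always assume that $f(x^*)=0$, that $f$ is continuously Fréchet differentiable in $B(x^*,R)$, and that $f'(x^*)^{-1}$ exists. The *centre Lipschitz condition* is

$$\|f'(x^*)^{-1}f'(x)-I\|\le\omega(\|x-x^*\|),\qquad x\in B(x^*,R). \tag{2.1}$$

The stronger *radius Lipschitz condition* is

$$\big\|f'(x^*)^{-1}\big(f'(x)-f'(x^*+\tau(x-x^*))\big)\big\|\le\int_{\tau\|x-x^*\|}^{\|x-x^*\|}L(u)\,du \tag{2.2}$$

for $x\in B(x^*,R)$ and $0\le\tau\le1$.

Under (2.1), a Newton step from distance $s$ ends at distance at most $(h(s)+s\omega(s))/(1-\omega(s))$, provided that $\omega(s)<1$. So Newton's method converges superlinearly from distance $s$ if

$$h(s)+2s\omega(s)<s. \tag{2.3}$$

For nondecreasing $L$, put

$$\nu(t)=\frac{\int_0^tL(u)u\,du}{1-\omega(t)}\qquad(\omega(t)<1).$$

The ratio $\nu(t)/t$ is strictly increasing. *Wang's radius* $r_N$ is the positive root of $\nu(t)=t$. Under (2.2), Newton's method converges from every point of $B(x^*,\min\{r_N,R\})$ (Wang, 2000, Theorem 3.1).

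A *method* knows $X,Y,L,R$, the starting point $x_0$ and a bound for $\|x_0-x^*\|$. It chooses points $x_1,x_2,\ldots$ anywhere in $X$. The choice of $x_k$ may depend in any way on a random seed and on the germs of $f$ at $x_0,\ldots,x_{k-1}$, hence on all derivatives that exist there. Each point, including the final answer, counts as one evaluation.

We now define the critical radius. For $0<r<R$, $\rho\ge0$ and $\sigma,\tau\in(0,1]$, write $s_\tau=(1-\tau)r+\tau\rho$ and

$$D_\sigma(\rho)=\frac{h(r)+h(s_\sigma)-2h((1-\sigma)r)}{\sigma},\qquad e_{\sigma,\tau}(\rho)=h(s_\tau)+(1-\tau)D_\sigma(\rho). \tag{2.4}$$

These expressions are used only when $s_\sigma,s_\tau<R$. Note that $e_{1,1}=h$, and that as $\sigma,\tau\to0$,

$$D_\sigma(\rho)\to\omega(r)(\rho+r),\qquad e_{\sigma,\tau}(\rho)\to e_0(\rho):=h(r)+\omega(r)(\rho+r). \tag{2.5}$$

**DEFINITION 2.1** A number $r\in(0,R)$ is *admissible* if for every $\rho>0$ there are $\sigma,\tau$ with

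$$e_{\sigma,\tau}(\rho)<\rho. \tag{2.6}$$

The *critical radius* $r^*=r^*(L,R)$ is the largest $t\le R$ such that all numbers in $(0,t)$ are admissible.

**LEMMA 2.2**

(i) If $h(r)<r$, then (2.6) can be satisfied for every $0<\rho\le r$.

(ii) If $h(r)+2r\omega(r)<r$, then $r$ is admissible. Hence $r^*>0$.

(iii) If $r$ is admissible, then $\omega(r)\le1$. Hence $\omega(r)<1$ for $r<r^*$.

*Proof.* For (i), take $\sigma=\tau=1$. In case (ii) we have $e_0(\rho)<\rho$ for all $\rho\ge r$, so (2.5) and (i) apply. For $\rho\ge r$, convexity gives

$$h(s_\tau)\ge h(r)+\tau\omega(r)(\rho-r),\qquad D_\sigma(\rho)\ge\omega(r)(\rho-r)+2r\omega((1-\sigma)r). \tag{2.7}$$

Thus $e_{\sigma,\tau}(\rho)\ge\omega(r)(\rho-r)$, and letting $\rho\to\infty$ proves (iii). □

## 3. Convergence ball of a continuation method

**THEOREM 3.1** Let $0<r<r^*$ and $\varepsilon>0$. There are an integer $N$ and real numbers $c_{kj}$, depending only on $L,R,r,\varepsilon$, with the following property. For all real or complex Banach spaces $X,Y$, all $f$ satisfying (2.1) and all $x_0\in\overline B(x^*,r)$, the points

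$$x_k=x_0-f'(x_0)^{-1}\sum_{j<k}c_{kj}f(x_j),\qquad k=1,\ldots,N, \tag{3.1}$$

lie in $B(x^*,R)$, and $\|x_N-x^*\|\le\varepsilon$. In particular, if $s=\varepsilon$ satisfies (2.3), Newton's method converges from $x_N$.

Condition (2.1) gives no modulus of continuity for $f'$ away from $x^*$, so Newton corrections cannot be used to follow a path at uniform cost. We use nested defect corrections instead. This is a constructive form of the classical method of continuity; compare Gaponenko (1986).

**LEMMA 3.2** For each $q\in(0,1)$ there are a constant $\Lambda$ and a fixed finite procedure with the following property. Let $A$ be a linear operator on $X$ with $\|I-A\|\le q$. Let $G$ be continuously differentiable, with $G(z)=0$ and $\|I-G'\|\le q$ on $\overline B(z,\eta)$. Given $y$ with $\|y-z\|\le\eta/\Lambda$, the procedure returns $y'$ with $\|y'-z\|\le\frac12\|y-z\|$.

The procedure evaluates only $\Phi=A^{-1}G$, and only in $\overline B(z,\eta)$. Each point it generates is $y$ plus a fixed linear combination of earlier values of $\Phi$.

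*Proof.* Put $K=(1+q)/(1-q)$, take an integer $l\ge5K(K+1)$, and let $\Phi_j=(1-j/l)I+(j/l)\Phi$ for $0\le j\le l$. Since $\|I-A\Phi_j'\|\le q$, we have in $\overline B(z,\eta)$

$$K^{-1}\|x-x'\|\le\|\Phi_j(x)-\Phi_j(x')\|\le K\|x-x'\|. \tag{3.2}$$

Define $S_0(y,c)=y+c$ and $S_{j+1}(y,c)=S_j(y_1,c_1)$, where

$$y_1=S_j(y,c),\qquad c_1=c-\Phi_{j+1}(y_1)+\Phi_{j+1}(y).$$

We claim that if $\overline B(y,(3/2)^j\|c\|)\subset\overline B(z,\eta)$, then all points generated by $S_j(y,c)$ lie in the first ball, and

$$\|c-\Phi_j(S_j(y,c))+\Phi_j(y)\|\le\tfrac14\|c\|. \tag{3.3}$$

This is clear for $j=0$. Assume it for $j$. Then $\|y_1-y\|\le\frac54K\|c\|$ by (3.2), so

$$\|c_1\|\le\tfrac14\|c\|+\frac{K+1}{l}\|y_1-y\|\le\tfrac12\|c\|.$$

The second call of $S_j$ therefore stays within $(3/2)^j(\|c\|+\|c_1\|)\le(3/2)^{j+1}\|c\|$ of $y$. By the same estimate it leaves a defect of at most $\frac12\|c_1\|$ for $\Phi_{j+1}$. This proves the claim.

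The step $y\mapsto S_l(y,-\Phi(y))$ thus divides $\|\Phi(y)\|$ by at least $4$. Repeat it $k$ times, where $4^k\ge2K^2$. By (3.2) the distance to $z$ is at least halved. All points remain in $\overline B(z,\eta)$ if $\Lambda=1+2K(3/2)^l$. □

*Proof of Theorem 3.1.* By the invariance of (3.1), we may assume that $x^*=0$, $Y=X$ and $f'(0)=I$. Put $g(x)=x-f(x)$ and $A=f'(x_0)$. Then

$$\|g'(x)\|\le\omega(\|x\|),\qquad\|g(x)\|\le h(\|x\|),\qquad\|I-A\|\le\omega(r)<1.$$

*Step 1: models of the equation.* A *model* consists of a nonnegative, nondecreasing, convex $C^1$ function $e$ on an interval $[0,\bar\rho)$ and a $C^1$ map $G$ on $B(0,\bar\rho)$ such that

$$\|y-G(y)\|\le e(\|y\|),\qquad\|I-G'(y)\|\le e'(\|y\|). \tag{3.4}$$

The linearization $G_0(y)=f(x_0)+A(y-x_0)$ forms a model with $e_0$, since $y-G_0(y)=g(x_0)+g'(x_0)(y-x_0)$.

Next, write $y^\tau=x_0+\tau(y-x_0)$ and consider the extrapolation

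$$G_{\sigma,\tau}(y)=f(y^\tau)+\frac{1-\tau}{\sigma}\big(f(y^\sigma)-f(x_0)\big). \tag{3.5}$$

It satisfies

$$y-G_{\sigma,\tau}(y)=g(y^\tau)+\frac{1-\tau}{\sigma}\big(g(y^\sigma)-g(x_0)\big).$$

Let $\rho=\|y\|$, so that $\|y^\tau\|\le s_\tau$. Integrating $g'$ along the broken line from $x_0$ through $(1-\sigma)x_0$ to $y^\sigma$ gives

$$\|g(y^\sigma)-g(x_0)\|\le\int_{1-\sigma}^1\omega(tr)r\,dt+\int_0^\sigma\omega((1-\sigma)r+t\rho)\rho\,dt=\sigma D_\sigma(\rho).$$

Also

$$\|I-G_{\sigma,\tau}'(y)\|\le\tau\omega(s_\tau)+(1-\tau)\omega(s_\sigma)=e_{\sigma,\tau}'(\rho).$$

Hence $(G_{\sigma,\tau},e_{\sigma,\tau})$ is a model.

For any model, $J(e)=\{\rho>0:e(\rho)<\rho\}$ is an open interval. If it is nonempty, its left end $a$ satisfies $e(a)=a$ and, by convexity, $e'(a)<1$. Then $I-G$ is a contraction of $\overline B(0,a)$, so $G$ has exactly one zero there. We call it the zero of the model. For $G_0$ it is $x_0-A^{-1}f(x_0)$, and for $G_{1,1}=f$ it is $0$.

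*Step 2: a regular path of zeros.* As $r$ is admissible, the intervals $J(e_{\sigma,\tau})$ cover the connected set $(0,\infty)$. The intervals $J(e_0)$ and $J(h)$ are nonempty. There is therefore a finite chain of these models, beginning with $G_0$ and ending with $f$, in which consecutive intervals intersect. The chain can be chosen from $L,R,r$ alone.

Convex combinations of models are models on their common domain. Joining consecutive members of the chain linearly gives a family $(G_t,e_t)$, $0\le t\le m$. On each link there are $\rho,\eta>0$ such that $e_t(\rho)\le\rho-2\eta$ throughout the link.

Let $a_t$ be the left end of $J(e_t)$ and let $z_t$ be the zero of the model. Then $a_t=e_t(a_t)\le\rho-2\eta$, and

$$e_t'(a_t+\eta)\le\frac{e_t(\rho)-e_t(a_t+\eta)}{\rho-a_t-\eta}\le\frac{\rho-2\eta-a_t}{\rho-a_t-\eta}\le1-\frac\eta\rho .$$

If $t,t'$ belong to this link and $a_t\le a_{t'}$, both zeros lie in $\overline B(0,a_{t'})$. Hence

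$$\frac\eta\rho\|z_t-z_{t'}\|\le\|G_{t'}(z_t)-G_t(z_t)\|\le2\rho|t-t'|.$$

There are finitely many links. We thus obtain $\eta>0$, $q\in[\omega(r),1)$ and $C$, depending only on $L,R,r$, such that for all $t,t'$

$$\|I-G_t'\|\le q\ \text{ on }\overline B(z_t,\eta),\qquad\|z_t-z_{t'}\|\le C|t-t'|. \tag{3.6}$$

*Step 3: following the path.* Divide $[0,m]$ into steps of length at most $\eta/(2\Lambda C)$, and start at the known point $z_0$. A point within $\eta/(2\Lambda)$ of one zero is within $\eta/\Lambda$ of the next. Lemma 3.2 then restores the accuracy $\eta/(2\Lambda)$. At $t=m$, repeat the procedure of the lemma until the guaranteed error is at most $\varepsilon$.

Each value $A^{-1}G_t(y)$ is a fixed linear combination of $y-x_0$, $A^{-1}f(x_0)$ and vectors $A^{-1}f(y^\tau)$. All these points $y^\tau$ lie in $B(0,R)$, because $y$ lies in the domain of the model. Listing the evaluation points in order gives (3.1). □

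The number $N$ supplied by this proof can be very large. Only its independence of the space and of $f$ is asserted.

## 4. Equations with a hidden solution

Let $X=Y=\mathbb R^n$ with the norm $\|x\|=\frac1n\sum|x_i|$, a space isometric to $\ell_1^n$. Take $x_0=0$ and put $\ell(x)=\frac1n\sum x_i$. We construct equations that agree with a single affine equation except on a set that is hard to hit. Hiding a random parameter in this way is a standard source of oracle lower bounds; see Nemirovsky & Yudin (1983).

For $P=(\alpha,\beta)\in Q=[0,\infty)^2$, write $|P|=\alpha+\beta$ and $\lambda(P)=\alpha-\beta$.

**DEFINITION 4.1** A *profile* consists of positive rationals $w,\epsilon<1$ and $\rho,b,\delta$, with $p=b/(b+\rho)$ a dyadic fraction, and a $C^1$ function $M$ on $Q$ such that:

(a) $M(P)=0$ if $|P|\le\delta$;

(b) $M(P)=\kappa(P):=(1-w)\rho+w\lambda(P)$ if $\alpha/\rho+\beta/b>1-\epsilon$;

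(c) $M$ is piecewise polynomial with rational coefficients, with finitely many pieces bounded by rational lines.

Condition (c) is needed only in Section 7.

Fix a profile, put $d=b+\rho$, and let $pn$ be an integer. For $S\subset\{1,\ldots,n\}$ with $pn$ elements, define

$$x^*=d\,\mathbf 1_S,\qquad v=\frac{\mathbf 1_{S^c}}{1-p}.$$

Then $\|x^*\|=b$, $\|v\|=\ell(v)=1$ and $d\mathbf 1=x^*+\rho v$.

Let $\mu(t)=(t+\delta)^2/(4\delta)$ for $|t|\le\delta$, and $\mu(t)=t_+=\max\{t,0\}$ otherwise. Set

$$P_S(x)=\Big(\frac1n\sum_i\mu(x_i-x_i^*),\ \frac1n\sum_i\mu(x_i^*-x_i)\Big).$$

We have $\mu(t)-\mu(-t)=t$, $\mu'\ge0$ and $\mu'(t)+\mu'(-t)=1$. Consequently

$$\lambda(P_S(x))=\ell(x-x^*),\qquad|P_S(x)|\le\|x-x^*\|+\delta/2, \tag{4.1}$$

$$\|(M\circ P_S)'(x)\|\le\max\{|M_\alpha|,|M_\beta|\}(P_S(x)). \tag{4.2}$$

Our operators are the $C^1$ maps

$$f_S(x)=x-d\mathbf 1+\frac{(\kappa-M)(P_S(x))}{1-w}\,v. \tag{4.3}$$

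Finally, let $\xi_i(x)$ be the point of $[0,1]$ nearest to $x_i/d$. Let $\xi_S$ and $\xi_{S^c}$ be the averages of $\xi_i$ over $S$ and over $S^c$, and put

$$U_S=\{x:\xi_S(x)-\xi_{S^c}(x)\ge\epsilon\}.$$

**LEMMA 4.2**

(i) We have $f_S(x^*)=0$, the derivative $f_S'(x^*)$ is invertible, and

$$f_S'(x^*)^{-1}f_S(x)=x-x^*-M(P_S(x))\,v. \tag{4.4}$$

Every other zero of $f_S$ is farther from $x_0$ than $x^*$ is.

(ii) The closed set $U_S$ contains $B(x^*,(1-\epsilon)\min\{b,\rho\})$, and $f_S(x)=x-d\mathbf 1$ outside $U_S$.

(iii) For every method and every $N$ there is an $S$ such that, on $f_S$, the probability that one of $x_0,\ldots,x_N$ lies in $U_S$ is at most $Ne^{-cn}$, where $c=2p(1-p)^2\epsilon^2$.

*Proof.* (i) The operator $Tx=x-w\ell(x)v$ is invertible, since $w<1$. It satisfies $Tv=(1-w)v$ and

$$T(x-d\mathbf 1)=x-x^*-\kappa(P_S(x))v.$$

So $Tf_S(x)$ equals the right-hand side of (4.4). By (a) and (4.1), this is $x-x^*$ near $x^*$. Hence $f_S(x^*)=0$ and $f_S'(x^*)=T^{-1}$. Every zero has the form $x^*+tv$, and $\|x^*+tv\|=b+|t|$.

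(ii) Put $\alpha_0=\frac1n\sum(x_i-x_i^*)_+$ and $\beta_0=\frac1n\sum(x_i^*-x_i)_+$. Restricting the first sum to $S^c$ and the second to $S$ gives $\alpha_0\ge\rho\,\xi_{S^c}$ and $\beta_0\ge b(1-\xi_S)$. For $x\notin U_S$ it follows that

$$\alpha_0/\rho+\beta_0/b>1-\epsilon .$$

Now $\|x-x^*\|=\alpha_0+\beta_0$, and $P_S(x)\ge(\alpha_0,\beta_0)$ coordinatewise. Both assertions follow, the second by (b).

(iii) Choose $S$ uniformly at random. For fixed $x$, the condition $x\in U_S$ says that $\xi_S$ exceeds the mean of all the $\xi_i$ by at least $(1-p)\epsilon$. By Hoeffding (1963), the mean of $k$ values sampled without replacement from a population in $[0,1]$ exceeds its expectation by $t$ or more with probability at most $e^{-2kt^2}$. So $\Pr(x\in U_S)\le e^{-cn}$. Also $x_0\notin U_S$.

Fix the seed and run the method on $x\mapsto x-d\mathbf 1$. The resulting points $x_1,\ldots,x_N$ do not depend on $S$, and they all avoid $U_S$ with probability at least $1-Ne^{-cn}$. In that event, by (ii), the method sees the same germs and chooses the same points on $f_S$. Averaging over the seed proves (iii). □

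## 5. The optimality of the radii among all methods

**THEOREM 5.1** Suppose that $r^*<r\le R$. There are $c>0$ and an integer $n_0$ with the following property. For every multiple $n$ of $n_0$, every method and every $N$, there is a $C^1$ map $f:\ell_1^n\to\ell_1^n$ satisfying (2.1), with $\|x_0-x^*\|<r$, for which

$$\Pr\big(\|x_k-x^*\|<r^*\text{ for some }k\le N\big)\le Ne^{-cn}. \tag{5.1}$$

*Proof.* We construct a profile with $b<r$, $(1-\epsilon)\min\{b,\rho\}\ge r^*$ and

$$|M_\alpha(P)|,\ |M_\beta(P)|\le\omega((|P|-\delta)_+)\qquad\text{for }|P|<R+\delta. \tag{5.2}$$

By (4.1), (4.2) and (4.4), every $f_S$ then satisfies (2.1), and Lemma 4.2 gives the theorem.

*Step 1: an affine function from the failure of admissibility.* By Lemma 2.2(iii), $\omega(r^*)\le1$, so $h(r^*)<r^*$. Choose an inadmissible $r_1\in[r^*,r)$ with $h(r_1)<r_1$, and form the quantities (2.4) with $r_1$. By Lemma 2.2(i) there is $\rho_1>r_1$ such that

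$$e_{\sigma,\tau}(\rho_1)\ge\rho_1\qquad\text{whenever }s_\sigma,s_\tau<R. \tag{5.3}$$

Here and below $s_\tau=(1-\tau)r_1+\tau\rho_1$. Define

$$W=\min\Big\{\inf_\sigma D_\sigma(\rho_1),\ \rho_1+h(r_1)\Big\},\qquad w_1=\frac W{\rho_1+r_1},\qquad\kappa_1=(1-w_1)\rho_1+w_1\lambda .$$

By (2.5), (2.7) and $h(r_1)<r_1$, we have $0<w_1<1$ and $w_1\le\omega(r_1)$.

For $0\le\tau\le1$ let $P_\tau=(\tau\rho_1,(1-\tau)r_1)$. Then $|P_\tau|=s_\tau$ and $\kappa_1(P_\tau)=\rho_1-(1-\tau)W$. We claim that

$$|\kappa_1(P_\tau)|\le h(s_\tau)\qquad\text{if }s_\tau<R. \tag{5.4}$$

By continuity we may assume that $\tau>0$. The lower bound follows from $\rho_1-W\ge-h(r_1)$. If $W=\inf D_\sigma(\rho_1)$, the upper bound is (5.3). Otherwise $\kappa_1(P_\tau)=\tau\rho_1-(1-\tau)h(r_1)$, and the upper bound follows from

$$\tau\rho_1\le\tau e_{\tau,\tau}(\rho_1)\le h(s_\tau)+(1-\tau)h(r_1).$$

*Step 2: extension towards the origin.* Let $\wedge$ denote the coordinatewise minimum, and put

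$$\Omega=\{P\in Q:\alpha/\rho_1+\beta/r_1\ge1,\ |P|<R\},$$

$$\Delta(P,P')=h(|P|)+h(|P'|)-2h(|P\wedge P'|).$$

Note that $|P|\ge r_1$ on $\Omega$. We show that

$$|\kappa_1(P)-\kappa_1(P')|\le\Delta(P,P'),\qquad P,P'\in\Omega. \tag{5.5}$$

Put $t_0=|P\wedge P'|$ and $k(t)=h(t)-w_1t$. The function $k$ is convex, and it increases on $[r_1,R)$. Since $|\lambda(P)-\lambda(P')|\le|P|+|P'|-2t_0$, it suffices to prove that

$$k(|P|)+k(|P'|)\ge2k(t_0).$$

This is clear if $t_0\ge r_1$. Otherwise, label the points so that $\beta'\le\beta$. Then $\beta'\le t_0<r_1$, so $\beta'=(1-\sigma)r_1$ for some $\sigma\in(0,1]$. As $P'\in\Omega$, we have $s_\sigma\le|P'|<R$. Moreover

$$k(r_1)+k(s_\sigma)-2k(\beta')=\sigma(D_\sigma(\rho_1)-W)\ge0 .$$

By monotonicity and convexity,

$$k(|P|)+k(|P'|)\ge k(r_1)+k(s_\sigma)\ge2\max\{k(\beta'),k(r_1)\}\ge2k(t_0).$$

This proves (5.5).

Each $P\in\Omega$ dominates some $P_\tau$ coordinatewise, and then $\Delta(P,P_\tau)=h(|P|)-h(s_\tau)$. So (5.4) and (5.5) give

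$$|\kappa_1(P)|\le h(|P|),\qquad P\in\Omega. \tag{5.6}$$

Following the extension formula of McShane (1934), define

$$m_1(Z)=\sup_{P\in\Omega}\{\kappa_1(P)-\Delta(Z,P)\},\qquad Z\in Q,\ |Z|<R.$$

By (5.6), $m_1(Z)\le h(|Z|)$, so the supremum is finite. By (5.5), $m_1=\kappa_1$ on $\Omega$.

Say that a function has *slope at most* $\varphi$ if it is locally Lipschitz and both partial derivatives are bounded in modulus by $\varphi$ almost everywhere. Each partial derivative of $\Delta(\cdot,P)$ equals $\omega(|Z|)$ or $\omega(|Z|)-2\omega(|Z\wedge P|)$. Hence these functions, and therefore $m_1$, have slope at most $\omega(|Z|)$.

*Step 3: creating a margin.* Choose $\theta>1$ with $\theta r_1<r$. By strict convexity we can choose $0<\eta\le r_1(1-1/\theta)$ such that

$$c_1:=h(r_1-\eta)-\theta h(r_1/\theta)>0 .$$

For $r_1\le s<R+\eta$ we have $s/\theta\le s-\eta$. So $h(s-\eta)-\theta h(s/\theta)$ is nondecreasing there, and

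$$\theta h(s/\theta)+c_1\le h(s-\eta). \tag{5.7}$$

Take positive rationals $w\le w_1$ and $\rho>\theta\rho_1$, so close to $w_1$ and $\theta\rho_1$ that

$$c_0=(1-w)\rho-\frac w{w_1}(1-w_1)\theta\rho_1$$

satisfies $|c_0|\le c_1$. The function

$$m_2(Z)=\frac w{w_1}\,\theta\,m_1(Z/\theta)+c_0$$

has slope at most $\omega(|Z|/\theta)$. On $\theta\Omega$ it equals $\kappa=(1-w)\rho+w\lambda$.

For $|Z|<R+\eta$, put $H(Z)=h((|Z|-\eta)_+)$ and

$$m=\max\{-H,\min\{m_2,H\}\}.$$

For $|Z|\ge R+\eta$, put $m=\kappa$. With $\eta'=\eta(1-1/\theta)$, the function $m$ has three properties.

- It vanishes for $|Z|\le\eta$.
- It has slope at most $\omega((|Z|-\eta')_+)$ for $|Z|<R+\eta'$. Indeed, for $s\ge\eta$ both $s/\theta$ and $s-\eta$ are at most $s-\eta'$.
- It equals $\kappa$ outside the triangle $\mathcal T=\{\alpha/\rho_1+\beta/r_1\le\theta\}$, by (5.6) and (5.7).

Choose $b\in(\theta r_1,r)$ so that $b/(b+\rho)$ is dyadic. Then $\alpha/\rho+\beta/b<1$ on the compact set $\mathcal T$, and $\min\{b,\rho\}>r^*$.

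*Step 4: smoothing.* Take a small rational $\delta<\eta'/5$ and put $m_{ij}=m(i\delta,j\delta)$. Consider a grid edge whose upper endpoint $Z$ has $|Z|<R+5\delta$. The difference quotient along it is at most $\omega((|Z|-5\delta)_+)$ in modulus, with strict inequality if $|Z|>\eta$.

Only finitely many $m_{ij}$ are irrational, and their nodes lie in $\mathcal T\cap\{|Z|>\eta\}$. We may therefore replace them by nearby rationals and keep these bounds.

Let $\mathsf B$ be the quadratic cardinal B-spline with support $[-2,1]$, and set

$$M(\alpha,\beta)=\sum_{i,j\ge0}m_{ij}\,\mathsf B(\alpha/\delta-i)\,\mathsf B(\beta/\delta-j).$$

This is a $C^1$ function. Its value at $P$ involves only nodes $Z$ for which both coordinates of $Z-P$ lie in $(-\delta,2\delta)$. Each partial derivative is a convex combination of difference quotients between such nodes. As $|Z|<|P|+4\delta$, this proves (5.2) and (a).

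For $t\ge0$ we have $\sum_{i\ge0}\mathsf B(t-i)=1$ and $\sum_{i\ge0}i\,\mathsf B(t-i)=t+\frac12$. So the formula reproduces affine functions of $\alpha-\beta$, and $M(P)=\kappa(P)$ unless one of the nodes involved lies in $\mathcal T$. For small enough $\delta$ and $\epsilon$ we obtain (b), (c) and $(1-\epsilon)\min\{b,\rho\}\ge r^*$. □

**THEOREM 5.2** Suppose that $L$ is nondecreasing and $r_N<R<\infty$. There are $c>0$ and $n_0$ with the following property. For every multiple $n$ of $n_0$, every method and every $N$, there is a $C^1$ map $f:\ell_1^n\to\ell_1^n$ satisfying (2.2), with $x_0\in B(x^*,R)$, for which

$$\Pr\big(\|x_k-x^*\|<r_N\text{ for some }k\le N\big)\le Ne^{-cn}.$$

If $L$ is constant, $f'(x^*)^{-1}f'$ satisfies the ordinary Lipschitz condition with constant $L$ in $B(x^*,R)$.

*Proof.* There is $r_1<R$ with $\omega(r_1)<1$ and $\nu(r_1)>R$. Indeed, $\nu$ is unbounded if $\omega(R-)\ge1$. Otherwise $\nu(R-)>R$, because $\nu(t)/t$ is strictly increasing.

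Approximating $L$ from below on $[0,r_1]$, choose a step function $0\le\tilde L\le L$ with rational values and knots, supported in some $[\eta,r_1]$ with $\eta>0$, such that

$$w:=\int\tilde L(u)\,du\in(0,1),\qquad\rho:=\frac{\int\tilde L(u)u\,du}{1-w}>R .$$

The $C^1$ function

$$m(t)=-\int\tilde L(u)(-t-u)_+\,du$$

vanishes for $t\ge-\eta$ and equals $(1-w)\rho+wt$ for $t\le-r_1$.

For a small rational $\delta\le\eta$, let $\zeta$ be a $C^1$ piecewise cubic with rational data, equal to $1$ on $[0,R+\delta]$ and to $0$ on $[R+2\delta,\infty)$. Put

$$M(P)=\kappa(P)+\zeta(|P|)\big(m(\lambda(P))-\kappa(P)\big).$$

Conditions (a) and (c) hold, and $M-\kappa$ is supported in $\{\lambda\ge-r_1,\ |P|\le R+2\delta\}$. On the limiting set with $\delta=0$ we have $\beta\le(R+r_1)/2$, so

$$\frac\alpha\rho+\frac\beta R\le\frac R\rho+\frac{R+r_1}2\Big(\frac1R-\frac1\rho\Big)<1 .$$

Hence (b) holds, together with $(1-\epsilon)b\ge r_N$, if $b<R$ is close to $R$ and $\delta,\epsilon$ are small. We can choose such a $b$ with $b/(b+\rho)$ dyadic.

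In $B(x^*,R)$, formula (4.4) becomes

$$f_S'(x^*)^{-1}f_S(x)=x-x^*-m(\ell(x-x^*))\,v. \tag{5.8}$$

Write $t=\ell(x-x^*)$ and $s=\|x-x^*\|\ge|t|$. The left-hand side of (2.2) is

$$|m'(t)-m'(\tau t)|\le|t|\int_\tau^1L(|t|u)\,du\le s\int_\tau^1L(su)\,du .$$

So (2.2) holds. For constant $L$, the function $m'$ has Lipschitz constant $L$. Lemma 4.2 completes the proof. □

**REMARK** In a suitable nonseparable space, the hypotheses of Theorem 5.2 exclude convergence altogether for deterministic methods. Take $X=L^1(\{0,1\}^\Gamma)$, with $\Gamma$ uncountable and the product Bernoulli measure of parameter $p$. Let $S$ be the set where a given coordinate equals $1$, and replace averages by integrals. Then $f_S$ is continuous, and it is $C^1$ in $B(x^*,R)$ by (5.8).

The whole sequence generated on $x\mapsto x-d\mathbf 1$ depends on countably many coordinates. If $S$ is defined by any other coordinate, then $\xi_S(x_k)=\xi_{S^c}(x_k)$ for all $k$. On $f_S$ the method therefore never enters $B(x^*,r_N)$.

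## 6. Corollaries for particular averages and balls

We first take $L$ constant and let the hypothesis hold on the whole uniqueness ball, or on any larger ball.

**COROLLARY 6.1** Assume (2.1) with constant $L$ and $2/L\le R\le\infty$. Then $r^*=c_*/L$, where $c_*=0.7462\ldots$ is the positive root of

$$17c^3+66c^2-48c-8=0 .$$

For $r<1/L$, the point $x^*$ is the only zero in $B(x_0,r)$ whenever $x_0\in B(x^*,r)$. In real dimension $n$ it can then be found to accuracy $\varepsilon$ with $C^n$ evaluations, where $C=C(L,r,\varepsilon)$. For $r>1/L$, the data need not determine $x^*$.

*Proof.* By scaling, take $L=1$. Let $r\le3/4$. For $\rho<2$ we have $e_{1,1}(\rho)=\rho^2/2<\rho$. For $\rho\ge2$,

$$D_\sigma(\rho)=r(\rho+r)+\frac\sigma2\big((\rho-r)^2-2r^2\big),$$

whose infimum is $r(\rho+r)$. Put $a=r(\rho+r)/(\rho-r)$, so that $r<a<2$. Using $s=s_\tau$ as the variable, we get

$$\inf_{\sigma,\tau}e_{\sigma,\tau}(\rho)=\min_s\{s^2/2+a(\rho-s)\}=a\rho-a^2/2 .$$

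Thus $r$ is inadmissible exactly when $\rho(a-1)\ge a^2/2$ for some $\rho\ge2$. This inequality itself forces $\rho\ge2$, so we may let $\rho$ range over $(r,\infty)$. Then $y=a-r=2r^2/(\rho-r)$ ranges over $(0,\infty)$, and the inequality becomes

$$y^3-r(5r-2)y+4r^2(1-r)\le0 .$$

It has a positive solution exactly when $(5r-2)^3\ge108r(1-r)^2$, that is, when $17r^3+66r^2-48r-8\ge0$. This cubic has one positive root, which is less than $3/4$. Hence $r^*=c_*$.

Now let $r<1$ and $x\in\overline B(x_0,r)$. Then $\|x-x^*\|\le2r$, so $f'(x^*)^{-1}f(x)$ differs from $x-x^*$ by at most $r\|x-x^*\|$. With $K=(1+r)/(1-r)$, it follows that

$$K^{-1}\|x-x^*\|\le\|f'(x_0)^{-1}f(x)\|\le K\|x-x^*\| .$$

This proves uniqueness. To reach accuracy $\varepsilon$, minimize the middle term over an $(\varepsilon/K^2)$-net of $\overline B(x_0,r)$ with at most $(1+2rK^2/\varepsilon)^n$ points.

Finally, $f(x)=x^2-1$ satisfies (2.1) about each of its two zeros, and both are at distance $1$ from $x_0=0$. □

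For comparison, (2.3) guarantees Newton's method the radius $2/(5L)$ under the same hypothesis. The radius $c_*/L$ exceeds even the value $2/(3L)$ that Newton's method attains under the full Lipschitz condition.

At the other extreme, suppose that all points of $B(x^*,R)$ are allowed as starting points. Then (2.3) cannot be improved by any method of dimension-free cost.

**COROLLARY 6.2** For finite $R$, we have $r^*=R$ if and only if $h(R-)+2R\,\omega(R-)\le R$.

*Proof.* Sufficiency is Lemma 2.2(ii). Suppose that the inequality fails. By Lemma 2.2(iii) we may assume that $\omega(R-)\le1$. Choose $\rho>R$ with

$$h(R-)+\omega(R-)(\rho+R)>\rho .$$

As $r\to R$, the permitted values of $\sigma$ and $\tau$ are less than $(R-r)/(\rho-r)\to0$. By (2.7), all $e_{\sigma,\tau}(\rho)$ exceed $\rho$ when $r$ is close to $R$. □

**EXAMPLE** Take the average of Smale type, $L(u)=2\gamma(1-\gamma u)^{-3}$, with $1/(2\gamma)\le R\le1/\gamma$. Then

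$$0.23\le\gamma r^*\le0.24,$$

whereas $\gamma r_N=(5-\sqrt{17})/4=0.2192\ldots$.

To verify this, take $\gamma=1$, so that $h(s)=s^2/(1-s)$. Let $r\le0.23$, which gives $\omega(r)<0.69$. For $\rho<1/2$ we have $h(\rho)<\rho$. For $\rho\ge1/2$, take $s_\tau=3/8$ and let $\sigma\to0$. The limit of $e_{\sigma,\tau}(\rho)$ is at most

$$0.225+0.69\,\frac{(\rho-0.375)(\rho+0.23)}{\rho-0.23}<\rho ,$$

the last inequality being a quadratic one with negative discriminant. So $r$ is admissible.

Now let $r=0.24$ and $\rho=0.65$. Since $\omega(t)\ge\omega(r)+L(r)(t-r)$ and $(\rho-r)^2\ge2r^2$, we have

$$D_\sigma(\rho)\ge\omega(r)(\rho+r)>1.56(\rho-r).$$

The tangent to $h$ at $3/8$ gives $h(s)\ge1.56s-0.36$. Hence $e_{\sigma,\tau}(\rho)\ge1.56\rho-0.36>\rho$, and $r$ is inadmissible.

**REMARK** Corollary 6.1 shows that Theorem 5.2 depends on the ball of starting points being the ball in which the hypothesis holds. We have not determined the critical radius under the stronger condition (2.2) for general $R>r_N$.

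## 7. Application to explicitly given equations

The lower bounds do not depend on treating $f$ as a black box. We use the idea of Dobzinski & Vondrák (2012), who turned oracle lower bounds in submodular optimization into computational ones by means of list decoding.

**THEOREM 7.1** In the setting of Theorem 5.1, suppose that $f$ is given by a polynomial-time program that evaluates $f$ and $f'$ exactly at rational points. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds a point of $B(x^*,r^*)$ with probability at least $1/2$ for all such inputs that satisfy (2.1) and $\|x_0-x^*\|<r$.

The same holds in the setting of Theorem 5.2, with (2.2), $R$ and $r_N$ in place of (2.1), $r$ and $r^*$.

*Proof.* We use two published results.

- If a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986).
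- Given $m$ distinct points of $\mathbb F_q^2$, all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{km}$ of the points can be listed in time polynomial in $m,k,q$ (Guruswami & Sudan, 1999).

Fix the profile constructed in the relevant theorem, and put $\eta=\epsilon p(1-p)$. Let $\varphi$ be a formula in $k$ variables. Take the least power $q$ of $2$ for which $pq$ is an integer and $q>16k/\eta^4$. Fix $E\subset\mathbb F_q$ with $pq$ elements, and index $n=q^3$ coordinates by $\mathbb F_q^3$.

Identify an assignment with a polynomial $g$ of degree less than $k$ with coefficients $0$ and $1$. Define

$$S(g)=\{(t,y,z):g(t)y+z\in E\}.$$

This set has $pn$ elements.

We claim that, for rational $x$, a list containing every $g$ with $x\in U_{S(g)}$ can be computed in polynomial time. For $t,u\in\mathbb F_q$, put

$$\chi_u(y,z)=\mathbf 1_E(uy+z)-p,\qquad C(t,u)=q^{-2}\sum_{y,z}\xi_{(t,y,z)}(x)\,\chi_u(y,z).$$

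For $u\ne u'$ the map $(y,z)\mapsto(uy+z,u'y+z)$ is a bijection, so the functions $\chi_u$ are orthogonal. Bessel's inequality gives $\sum_uC(t,u)^2\le1$. Hence the set

$$V=\{(t,u):C(t,u)\ge\eta/2\}$$

has at most $4q/\eta^2$ elements.

The condition $x\in U_{S(g)}$ is equivalent to $q^{-1}\sum_tC(t,g(t))\ge\eta$. Since $C\le1$, it implies that the graph of $g$ contains at least $\eta q/2$ points of $V$. By the choice of $q$, we have $\eta q/2>\sqrt{k|V|}$. The claim follows from the second result above.

Associate with $\varphi$ the following program. On input $x$, compute the list. If it contains a satisfying assignment $g$, return $f_{S(g)}(x)$ and $f_{S(g)}'(x)$. Otherwise return $x-d\mathbf 1$ and $I$. By (c) and (4.3), the program runs in polynomial time.

If $\varphi$ has exactly one satisfying assignment $g$, Lemma 4.2(ii) shows that the program evaluates $f_{S(g)}$ and its derivative at every rational point. It is therefore a valid input. Any point of the required ball lies in $U_{S(g)}$, so its list contains $g$, which can be identified by substitution in $\varphi$. The first result above now gives $\mathrm{NP}=\mathrm{RP}$. □
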